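# Elements of a memory structure revisited: short convergence proofs for delta-rule learning of consistent situations

Claude

*Autonomous unpublished manuscript*

**Abstract** A recurrent network trained by the delta rule stores its stimuli in a coupling matrix. Makarov et al. (2008) found the limit of this matrix for static and periodic situations composed of nonzero orthogonal vectors $a_i$, each presented infinitely often, with learning rate $0<\varepsilon<\min_i 2/\|a_i\|^2$. We prove both cases in one paragraph by following the response to each vector. We then give an independent short proof that replaces orthogonality by the necessary condition that some matrix fits the training data. It uses one telescoping sum and one determinant, and it bounds the error uniformly over the order of presentation. The same computation proves Meany's inequality and its known extension to dependent vectors, without the geometric lemma and the induction used previously.

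**Keywords** Recurrent neural network · Situation model · Delta rule · Kaczmarz method · Meany's inequality

## 1 Introduction

When several memory items share the same synapses, learning one of them may damage the others. Why should repeated local corrections nevertheless lead to a state in which all the items are stored? The question is a natural one for any model that, like that of Hopfield (1982), keeps its memories in the couplings of a recurrent neural network (RNN).

Networks of input compensation units (Kühn et al. 2007; Kühn and Cruse 2007) offer a setting in which it can be answered exactly. Their couplings follow the delta rule (Widrow and Hoff 1960). The central result of Makarov et al. (2008) is that training by orthogonal vectors converges to an explicit matrix for an explicit range of learning rates. This is their Theorem 1 for static situations and their Theorem 5 for dynamic ones. For nonorthogonal vectors, their Theorems 2, 6, and 7 identify the limit on the assumption that it exists.

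The same iteration has a long history in numerical analysis, because each row of the coupling matrix follows a relaxed version of the method of Kaczmarz (1937). Convergence of such iterations in arbitrary order is known in finite dimensions (Práger 1960; Amemiya and Andô 1965; Elsner et al. 1990), and the usual short proof examines cluster points. Güntürk and Thao (2019) bounded the length of the trajectories. Closest to our approach is the inequality of Meany (1969), which bounds a product of projections by means of a Gram determinant. Patel et al. (2021, Sect. 4.1 of the arXiv version) extended it to dependent vectors and applied it to general orders of presentation. Their proof follows Meany's, combining a geometric lemma with induction on the number of factors. Recently Yu and Diakonikolas (2026, Lemma 1) analyzed the cyclic unrelaxed method through a telescoping identity and a unit triangular matrix, two ingredients that also occur below.

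In the present work we first reduce the proof of the orthogonal case to a single observation about the residual errors. We then give a direct determinant argument for arbitrary consistent data. Together these cover all five theorems of Makarov et al. mentioned above. The proofs use only elementary linear algebra and none of the cited results.

## 2 Network, training pairs, and learning rule

The network has $n$ units coupled by a real $n\times n$ matrix $W$. Without external input its state obeys $x(t+1)=Wx(t)$. During training the state is imposed by the stimulus, and only $W$ evolves.

We describe the stimulus by *inputs* $a_1,\dots,a_p\in\mathbb R^n$ and *targets* $b_1,\dots,b_p\in\mathbb R^n$. At step $t$ one index $j=j(t)$ is presented, and

$$W(t+1)=W(t)+\varepsilon\,\bigl(b_j-W(t)a_j\bigr)a_j^{\mathrm T},\qquad W(0)=W_0. \tag{1}$$

Throughout the paper, **the inputs are nonzero, every index is presented infinitely often, and $\varepsilon>0$**. The gaps between presentations need not be bounded.

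Rule (1) includes both learning rules of Makarov et al. (2008, Eqs. 9 and 10). In a *static* situation $b_i=a_i$ and the order is arbitrary. In a *dynamic* situation the order is cyclic and $b_i=a_{i+1}$, where $a_{p+1}=a_1$.

Let $S$ be the span of the inputs, $r$ its dimension, and $P$ the orthogonal projector onto it. The condition on the learning rate is

$$0<\varepsilon<\min_{1\le i\le p}\frac{2}{\|a_i\|^2}. \tag{2}$$

We use the Euclidean norm for vectors and the induced norm for matrices. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 3 Convergence of the training

### 3.1 Orthogonal inputs

We begin with the main theorem of Makarov et al., stated for arbitrary targets.

**Theorem 1** *Let the inputs be pairwise orthogonal and let (2) hold. Then, for all targets and every $W_0$, the process (1) converges to*

$$W_\infty=W_0(I-P)+\sum_{i=1}^p\frac{b_ia_i^{\mathrm T}}{\|a_i\|^2},\qquad\text{where } P=\sum_{i=1}^p\frac{a_ia_i^{\mathrm T}}{\|a_i\|^2}. \tag{3}$$

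*The term $W_0(I-P)$ vanishes if $p=n$ or $W_0=0$.*

Appendix A contains the proof.

The choice $b_i=a_i$ gives Theorem 1 of Makarov et al. The choice $b_i=a_{i+1}$ gives their Theorem 5, whose matrix $\widetilde W$ is $W_0(I-P)$.

### 3.2 Arbitrary inputs

Call the training pairs *consistent* if some matrix $K$ satisfies $Ka_i=b_i$ for all $i$. In that case put

$$W_\infty=W_0(I-P)+KP. \tag{4}$$

This matrix sends each $a_i$ to $b_i$ and agrees with $W_0$ on $S^\perp$, so it does not depend on the choice of $K$.

An *epoch* is a run of consecutive steps in which every index occurs at least once. To measure the progress made in an epoch, set

$$c(x)=\varepsilon\bigl(2-\varepsilon\|x\|^2\bigr),\qquad \eta=\min_J\Bigl\{\det\bigl(a_j^{\mathrm T}a_k\bigr)_{j,k\in J}\ \prod_{j\in J}c(a_j)\Bigr\}, \tag{5}$$

where $J$ ranges over the index sets for which $(a_j)_{j\in J}$ is a basis of $S$. Under (2), $\eta$ is the smallest of finitely many positive numbers, and hence is positive.

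**Theorem 2** *Let the nonzero inputs and the matrix $W_0$ be arbitrary.*

*(i) If the pairs are consistent and (2) holds, then the process (1) converges to (4). Moreover, $\eta\le1$, and if the first $t$ steps contain $m\ge1$ disjoint epochs, then*

$$\|W(t)-W_\infty\|\le(1-\eta)^{m/2}\,\|W_0-W_\infty\|. \tag{6}$$

*The same bound holds in the Frobenius norm.*

*(ii) If the process converges for some $\varepsilon>0$, whether or not (2) holds, then the pairs are consistent and the limit is (4).*

Appendix B contains the proof. It does not use Theorem 1, and so proves that theorem a second time on taking $K=\sum_i b_ia_i^{\mathrm T}/\|a_i\|^2$.

*Remark 1* For unit inputs and $\varepsilon=1$ we have $c(a_j)=1$. The estimate for one epoch in Appendix B is then Meany's inequality in the extended form of Patel et al. (2021).

## 4 Learning static and dynamic situations

### 4.1 The learnt coupling matrices

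Let us specialize Theorem 2 to the two kinds of situation.

**Theorem 3** *In cases (i) and (ii) below, condition (2) implies convergence. In all three cases the stated limit is valid for every $\varepsilon>0$ for which the process converges.*

*(i) For a static situation, the limit is $W_0(I-P)+P$.*

*(ii) For a dynamic situation with linearly independent inputs and $W_0=0$, the limit is*

$$(a_2,\dots,a_p,a_1,0,\dots,0)\,(a_1,\dots,a_p,\alpha_1,\dots,\alpha_{n-p})^{-1}, \tag{7}$$

*where $\alpha_1,\dots,\alpha_{n-p}$ is any basis of $S^\perp$.*

*(iii) For a dynamic situation with $p>n$ and $a_1,\dots,a_n$ linearly independent, put*

$$K=(a_2,\dots,a_{n+1})(a_1,\dots,a_n)^{-1}.$$

*If the process converges, then its limit is $K$, with $Ka_i=a_{i+1}$ for $1\le i\le p$ and $K^p=I$. Conversely, these $p$ equations and (2) imply convergence.*

The deduction is made in Appendix C.

Since $P=\sum_k u_ku_k^{\mathrm T}/\|u_k\|^2$ for any orthogonal basis $(u_k)$ of $S$, the three cases contain Theorems 2, 6, and 7 of Makarov et al. Case (ii) shows that, under (2), a network of $n$ units learns any cycle of at most $n$ linearly independent frames. Started from one frame, the network with the limit matrix replays the cycle.

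### 4.2 Examples of training by two and three vectors

The simulations of Makarov et al. (2008, Sect. 4.3) use $\varepsilon=0.1$ and

$$a_1=(1,3,2)^{\mathrm T},\qquad a_2=(1,1,1)^{\mathrm T},\qquad a_3=(-1,2,0)^{\mathrm T}.$$

These vectors are independent but not orthogonal. Condition (2) holds, and the values $c(a_i)$ are $0.06$, $0.17$, and $0.15$.

For the cycle $a_1,a_2$ the Gram determinant is $6$, so $\eta=0.0612$. By (6) the error is below 1% of its initial value after 146 epochs, that is, 292 steps. The reported simulation needed 196 steps.

For the cycle $a_1,a_2,a_3$ the Gram determinant is $1$, so $\eta=0.00153$. The corresponding guarantee is 18,048 steps, against 6,450 reported. In both examples the guarantee is within a factor of three of the observed time.

## 5 Discussion

The original proofs of the orthogonal case treat static and dynamic situations separately. Each splits the matrix into rows, decomposes the rows along two subspaces, iterates a homogeneous map, writes out the forced solution, and then verifies and subtracts a steady state. Applying the matrix to the inputs makes these steps unnecessary. The gain in Appendix A is one of economy rather than a new principle. The absence of interference between orthogonal patterns is classical (see, e.g., Kohonen 1972), and the factor $1-\varepsilon\|a_i\|^2$ already appears in Eq. 86 of Makarov et al.

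Without orthogonality, the difficulty is that an epoch may be arbitrarily long. Infinitely many different matrix products must therefore contract by a common factor. Appendix B deals with this by discarding all but $r$ terms of a sum of positive semidefinite matrices. The determinant of what remains is unaffected by the intervening steps.

The qualitative convergence, the unrelaxed inequality, and the telescoping identity are all known. Our contribution is this determinant argument, which we have not seen elsewhere. Compared with the proofs of Meany and of Patel et al., it dispenses with the geometric lemma and the induction, and it allows relaxation at no extra cost. The cluster point proof is of comparable length, but it requires extraction of subsequences and gives no rate.

We do not claim that (6) is the best available rate. For small $\varepsilon$ the constant $\eta$ is of order $\varepsilon^r$, and for the cyclic unrelaxed method tight estimates are known (Yu and Diakonikolas 2026). The advantage of (6) is that it holds for epochs of any length and in any order.

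## Appendix A: Proof of Theorem 1

By (1), presenting the index $j$ multiplies the residual $b_j-Wa_j$ by $1-\varepsilon\|a_j\|^2$ and leaves $Wy$ unchanged for every $y\perp a_j$. Hence, if $i$ occurs $t_i$ times in the first $t$ steps,

$$b_i-W(t)a_i=\bigl(1-\varepsilon\|a_i\|^2\bigr)^{t_i}(b_i-W_0a_i)\longrightarrow0$$

by (2), while $W(t)y=W_0y$ for $y\in S^\perp$. The matrix (3) sends $a_i$ to $b_i$ and each such $y$ to $W_0y$. These vectors span $\mathbb R^n$, so $W(t)\to W_\infty$. ∎

## Appendix B: Proof of Theorem 2

(i) Since $W_\infty a_j=b_j$, the error $E(t)=W(t)-W_\infty$ obeys

$$E(t+1)=E(t)\bigl(I-\varepsilon a_ja_j^{\mathrm T}\bigr).$$

Each factor $I-\varepsilon a_ja_j^{\mathrm T}$ maps $S$ into itself and is the identity on $S^\perp$, where $E(0)$ vanishes. It therefore suffices to bound products of these factors on $S$, which we identify with $\mathbb R^r$ through an orthonormal basis. For every input $x$,

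$$(I-\varepsilon xx^{\mathrm T})^2=I-c(x)\,xx^{\mathrm T},\qquad c(x)>0, \tag{8}$$

so each factor has norm at most 1.

Let $x_1,\dots,x_N$ be the successive inputs of an epoch, and put

$$T_0=I,\qquad T_s=T_{s-1}(I-\varepsilon x_sx_s^{\mathrm T}),\qquad v_s=T_{s-1}x_s.$$

By (8), $T_sT_s^{\mathrm T}=T_{s-1}T_{s-1}^{\mathrm T}-c(x_s)v_sv_s^{\mathrm T}$. Summing over $s$ gives

$$I-T_NT_N^{\mathrm T}=\sum_{s=1}^Nc(x_s)\,v_sv_s^{\mathrm T}. \tag{9}$$

Call a step $s$ *new* if $x_s\notin\operatorname{span}(x_1,\dots,x_{s-1})$. The inputs at the new steps form a basis of $S$. Let $X$ and $V$ be the $r\times r$ matrices whose columns are, in order, the vectors $x_s$ and $v_s$ at the new steps.

Each factor changes a vector only by a multiple of its own input. Thus $v_s-x_s$ is a combination of earlier inputs, and hence of earlier columns of $X$. Consequently $\det V=\det X$.

Let $D$ be the part of the sum (9) that comes from the new steps, so that $D=V\operatorname{diag}\bigl(c(x_s)\bigr)_{s\text{ new}}V^{\mathrm T}$. Then

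$$0\preceq D\preceq I-T_NT_N^{\mathrm T}\preceq I,\qquad \det D=\det(X^{\mathrm T}X)\prod_{s\text{ new}}c(x_s)\ge\eta.$$

The eigenvalues of $D$ lie in $[0,1]$ and their product is at least $\eta$, so each of them is at least $\eta$. Therefore $\eta\le1$ and $T_NT_N^{\mathrm T}\preceq(1-\eta)I$, that is,

$$\|T_N\|\le\sqrt{1-\eta}.$$

In both the induced and the Frobenius norm, right multiplication by a matrix $T$ multiplies the norm by at most $\|T\|$. Thus every epoch multiplies the norm of the error by at most $\sqrt{1-\eta}$, and no step increases it. This proves (6). Since every index recurs, there are infinitely many disjoint epochs, and $E(t)\to0$.

(ii) Suppose that $W(t)\to L$. Passing to the limit in (1) along the steps at which $i$ is presented gives $\varepsilon(b_i-La_i)a_i^{\mathrm T}=0$, so $La_i=b_i$. No step changes $Wy$ for $y\in S^\perp$, so $L(I-P)=W_0(I-P)$. Hence the pairs are consistent, and $L$ equals (4) with $K=L$. ∎

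## Appendix C: Proof of Theorem 3

In each case we apply Theorem 2.

(i) The pairs are consistent with $K=I$.

(ii) The matrix (7) sends $a_i$ to $a_{i+1}$ and vanishes on $S^\perp$. It can therefore serve as $K$, and $KP=K$.

(iii) Here $P=I$, and the stated $K$ is the only matrix that sends $a_i$ to $a_{i+1}$ for $1\le i\le n$. The pairs are thus consistent exactly when $Ka_i=a_{i+1}$ for all $1\le i\le p$, and then (4) equals $K$. In that case $K^p$ fixes the basis $a_1,\dots,a_n$, so $K^p=I$. ∎
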